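\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\lm}{\lambda}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\data}{\widehat{\xi}^{\,k}}
\newcommand{\Jbar}{\overline{J}}
\newcommand{\Jhat}{\widehat{J}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\proj}{\operatorname{proj}}
\allowdisplaybreaks

\begin{document}

\title{The price of tractability in cooperative Wasserstein robust
optimization with additive losses}
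\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of agents with private samples seeks a decision that is robust
over a $p$-Wasserstein ball in Euclidean space, together with a
certificate of its cost. We determine how good a certificate can be
computed in polynomial time when the loss is a sum of convex Lipschitz
functions of linear forms of the uncertainty. Replacing each perturbed
sample by a Student distribution with two degrees of freedom gives a
certificate that the agents can minimize with a distributed saddle-point
algorithm. For $1<p<2$, it is at most the exact worst-case cost over a
ball enlarged by the factor $\Gamma(1-p/2)^{1/p}/\sqrt2$. Unless P${}={}$NP,
no polynomial-time algorithm achieves a smaller factor. For $p=2$, under
the same hypothesis, no constant factor suffices, and the best additive
error at factor $\alpha$ is $\Theta(e^{-\alpha^2})$ times the radius times
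the Lipschitz constant. For $1<p\le2$ and any family of Lipschitz terms,
convex or not, we show that improving on the factor of a two-moment
relaxation is NP-hard. Finally, for $p=2$ and terms with a limiting profile
at the quadratic scale, we classify the families whose worst-case cost can
be computed without enlarging the ball.
\end{abstract}

\section{Introduction}

A decision learned from a few samples can be protected by optimizing it
against all distributions in a Wasserstein ball around the data. The
optimal value is a certificate: it bounds the true expected cost whenever
the ball contains the true distribution. Cherukuri and Cort\'es~\cite{CC}
showed how a network can solve this distributionally robust optimization
(DRO) problem without pooling its samples. They attach an adversarial point
to each sample and need the resulting game to be convex-concave. They
verify this for losses that are concave in the uncertainty and for two
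quadratic models. Most losses that are convex in the uncertainty are left
out. Examples are the total shortage cost of many products, the total
overload of many transmission lines, and multi-output learning with the
absolute, Huber, hinge, or logistic loss. We ask how good a certificate can
be computed for such losses, by a network or by a central planner.

\emph{Literature review:} Duality for Wasserstein DRO is developed
in~\cite{MEK,GK,BM}. Tractable cases include maxima of a few concave
functions~\cite{MEK,CFS}, quadratic losses~\cite{KSW}, functions of one
linear form~\cite{BMZ}, and smooth losses with a large transport
penalty~\cite{SND}. A sum of $q$ hinges may have $2^q$ affine pieces, so
these results do not give efficient algorithms for it. Two-stage linear
problems are NP-hard and admit copositive reformulations and semidefinite
approximations~\cite{HK}. Semidefinite bounds for sums of piecewise affine
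costs also appear in robust optimization~\cite{AD}. We are not aware of a
dimension-free bound on the conservatism of such methods over Wasserstein
balls of order $p>1$.

The closest earlier results concern $p=1$. There, the worst-case cost of a
convex loss is the empirical cost plus the radius times the Lipschitz
constant~\cite{MEK}. For a sum of absolute values, this constant can be
approximated within $\sqrt{\pi/2}$ by Nesterov's theorem~\cite{Nes}, and
Bri\"et, Regev, and Saket~\cite{BRS} proved that this is optimal. For
$p>1$, the answer also depends on the distances from the samples to the
kinks of the loss, and all these scales must be handled at once.

We borrow several ideas. Scarf's mean-variance bound~\cite{Scarf} is known
to coincide with an expectation under a Student distribution with two
degrees of freedom, see~\cite{DDN}. Reductions that combine smooth label
cover with the central limit theorem come from~\cite{GRSW,BRS}. The
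principle that the gap of a relaxation yields a matching hardness result is
due to Raghavendra~\cite{Rag}, who established it for finite constraint
satisfaction problems under the unique games conjecture. Our results do not
use that conjecture. Our classification of loss families is modeled on the
dichotomy for finite domains in~\cite{TZ}.

\emph{Statement of contributions:} We work with unrestricted support and
the Euclidean distance. The first contribution concerns sums of convex
Lipschitz functions of linear forms. Replacing adversarial points by
Student distributions makes the expected loss concave in the variables of
the adversary. For $1<p<2$, this costs at most an enlargement of the radius
by
\begin{equation}\label{eq:alpha}
 \alpha_p:=2^{-1/2}\,\Gamma(1-p/2)^{1/p},
\end{equation}
whatever the dimension, the data, and the number of terms. For instance,
$\alpha_{3/2}\approx1.67$, and $\alpha_p\to\sqrt{\pi/2}$ as $p\to1$. For
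$p=2$, radius $\eps$, and Lipschitz constant $L$, an enlargement by any
$\alpha\ge1$ leaves an error of at most $1.6\,e^{-\alpha^2}L\eps$
(Theorem~\ref{th:upper}). For explicitly given losses, the agents can
minimize this certificate in polynomial time, with a number of rounds that
does not depend on the number of samples (Theorem~\ref{th:alg}).

The second contribution is that these bounds are optimal unless
P${}={}$NP: exactly for $p<2$, and up to a universal constant in the error
for $p=2$. This holds separately for every convex Lipschitz scalar loss
that is not affine (Theorem~\ref{th:lower}). The same reduction shows that,
for $1<p\le2$ and any family of Lipschitz terms, no polynomial-time method
has a better factor than a two-moment relaxation
(Theorem~\ref{th:general}).

The third contribution shows that the classes found in~\cite{CC} are close
to exhaustive. Let $p=2$ and consider a family of terms $\gamma$ for which
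$\theta^{-2}\gamma(\theta\,\cdot)$ converges locally uniformly. If all
terms are concave, or all are quadratic up to a concave part of
subquadratic growth, then the worst-case cost is given by a concave
program. In every other case it is NP-hard to approximate
(Theorem~\ref{th:exact}).

\section{Preliminaries}\label{sec:prelim}

This section fixes notation and collects the results that we quote.

\subsubsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm,
$t_+=\max\{t,0\}$, and $[n]=\{1,\dots,n\}$. The Lipschitz constant of
$\gamma$ is $\Lip(\gamma)$. An $\eta$-subgradient of a convex function
satisfies the subgradient inequality up to the additive error $\eta$.

\subsubsection{Graph theory}
The Laplacian $\mathsf L$ of a connected graph with $n\ge2$ vertices and
unit weights has the constant vectors as its kernel. Its other eigenvalues
are at least $1/n^2$.

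\subsubsection{Additive losses}
Let $\FF$ be a family of continuous functions, each defined on some
Euclidean space. A \emph{term} is a function
$\xi\mapsto w\gamma(A\xi+b)+c$ with $\gamma\in\FF$ and $w\ge0$. An
\emph{$\FF$-sum} is a finite sum of terms. It is a \emph{ridge sum} if
$\FF$ consists of convex Lipschitz functions on $\real$. Every such
function has the form
\begin{equation}\label{eq:rep}
 \ell(y)=c_0+c_1y+\int(|y-b|-|b|)\,\pi(db),
\end{equation}
where $\pi=\ell''/2$ is a finite nonnegative measure.

\subsubsection{The Student distribution}
Let $W$ be exponential with mean one and let $g$ be an independent standard
normal variable. Set $S=(2W)^{-1/2}$ and $T=Sg$. Then
\begin{equation}\label{eq:Smom}
 \E S^r=2^{-r/2}\,\Gamma(1-r/2),\qquad r<2,
\end{equation}
and $T$ has density $\frac12(1+t^2)^{-3/2}$. For $\sigma\ge0$,
\begin{equation}\label{eq:scarf}
 \E|b+\sigma T|=\sqrt{b^2+\sigma^2}.
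\end{equation}
Indeed, for $\sigma=1$ both sides have second derivative $(1+b^2)^{-3/2}$,
and both equal $|b|+o(1)$ at infinity. Any symmetric integrable $X$
satisfies
\begin{equation}\label{eq:sym}
 \E|X-b|-b=\E(|X|-b)_+,\qquad b\ge0.
\end{equation}
In particular, $\E(|T|-b)_+=\sqrt{1+b^2}-b\le1/(2b)$.

\subsubsection{Hard problems}
For some $\delta_0>0$, it is NP-hard to approximate the maximum cut of a
$3$-regular graph $(V,E)$ within $\delta_0|V|$~\cite{BK}.

A \emph{label cover} instance consists of a regular graph $(V,E)$ and maps
$\pi_{ev},\pi_{ew}:[R]\to[R']$ for each edge $e=(v,w)$. A labeling
$i:V\to[R]$ \emph{satisfies} $e$ if $\pi_{ev}(i(v))=\pi_{ew}(i(w))$. We use
the following result of~\cite{GRSW}, as stated in~\cite{BRS}.

\begin{theorem}[Smooth label cover]\label{th:lc}
For every $\zeta>0$ there is $D$ such that, for every $\varsigma>0$, there
are $R,R'$ for which it is NP-hard to distinguish instances where some
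labeling satisfies all edges from those where every labeling satisfies less
than a fraction $\zeta$. This holds on instances with these properties:
\begin{enumerate}
\item every fiber of every $\pi_{ev}$ has at most $D$ elements;
\item for each $v$ and $i\ne j$, at most a fraction $\varsigma$ of the
edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(j)$;
\item any $\kappa|V|$ vertices span at least $\kappa^2|E|/2$ edges.
\end{enumerate}
\end{theorem}

\section{Data-driven stochastic optimization}

Let $\XX\subset\real^d$ be compact and convex, and let
$f:\XX\times\real^m\to\real$ be continuous. Given samples
$\data\in\real^m$, $k\in[N]$, let $J_\eps(x)$ be the supremum of
$\E_{\mathbb Q}f(x,\xi)$ over the distributions $\mathbb Q$ on $\real^m$
within $p$-Wasserstein distance $\eps$ of the empirical distribution.

\begin{theorem}[Duality~\cite{GK,BM}]
If $p\ge1$, $\eps>0$, and $|f(x,\xi)|=O(1+\norm\xi^p)$, then
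\begin{gather}
 J_\eps(x)=\inf_{\lm\ge0}\Bigl\{\lm\eps^p+
 \frac1N\sum_{k=1}^N\varphi_k(x,\lm)\Bigr\},\label{eq:dual}\\
 \varphi_k(x,\lm):=\sup_{\xi\in\real^m}
 \bigl(f(x,\xi)-\lm\norm{\xi-\data}^p\bigr).\notag
\end{gather}
\end{theorem}

\section{Problem statement}

We use the network model of~\cite{CC}. There are $n$ agents on a connected
undirected graph, to which we give unit weights. Agent $i$ holds the
samples with indices in $\mathcal K_i$ and exchanges messages with its
neighbors $\mathcal N_i$. Every agent knows $f$, $\XX$, $\eps$, $n$, and
$N$. Samples are never transmitted.

For $\alpha\ge1$ and $\eta\ge0$, an \emph{$(\alpha,\eta)$-solution} is a
pair $(\widehat x,\Jhat)\in\XX\times\real$ such that
\begin{equation}\label{eq:goal}
 J_\eps(\widehat x)\le\Jhat\le\inf_{x\in\XX}J_{\alpha\eps}(x)+\eta.
\end{equation}
By the first inequality, $\Jhat$ bounds the true expected cost of
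$\widehat x$ whenever the original ball contains the true distribution. The
second inequality limits the conservatism. Our aim is to find the pairs
$(\alpha,\eta)$ that can be achieved in polynomial time. The following is
in force in Sections~\ref{sec:lift} and~\ref{sec:alg}.

\begin{assumption}[Convex-convex additive loss]\label{as:ridge}
The function $f$ is convex in $x$. For every $x\in\XX$, the function
$f(x,\cdot)$ is a ridge sum with Lipschitz constant at most $L$.
\end{assumption}

\begin{remark}[Need for structure]
Convexity alone does not allow a constant factor. If $f$ is the support
function of a polytope $P$ and there is one sample at the origin, then
$J_\eps=\eps\max_{y\in P}\norm y$. For polytopes given by inequalities,
this has no constant-factor approximation unless P${}={}$NP~\cite{Bri}.
\end{remark}

\section{Reformulation with Student distributions}\label{sec:lift}

The difficulty in~\eqref{eq:dual} is that the maximization over $\xi$ is
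not concave. Here we enlarge the set of moves of the adversary so that the
expected loss becomes concave, and then bound what the adversary gains.

\subsection{A concave extension of the loss}

Let $\MM$ be the convex set of pairs $Y=(\mu,M)$, where $\mu\in\real^m$ and
$M$ is a symmetric matrix with $\Sigma:=M-\mu\mu^\top\succeq0$. Put
\[
 \rho(Y)=\sqrt{\tr M},\qquad \Delta_Y=\mu+S\,\Sigma^{1/2}G,
\]
where $G$ is a standard normal vector independent of $S$. Note that
$\Sigma$ is a scale matrix: $\Delta_Y$ has infinite variance unless
$\Sigma=0$. Define
\begin{gather}
 \Psi_k(x,Y)=\E f(x,\data+\Delta_Y),\notag\\
 \overline\varphi_k(x,\lm)=\sup_{Y\in\MM}
 \bigl(\Psi_k(x,Y)-\lm\rho(Y)^p\bigr),\notag\\
 \Jbar_\eps(x)=\inf_{\lm\ge0}\Bigl\{\lm\eps^p+
 \frac1N\sum_{k=1}^N\overline\varphi_k(x,\lm)\Bigr\}.\label{eq:Jbar}
\end{gather}
These definitions do not depend on how $f$ is split into terms.

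\begin{proposition}[Convexity-concavity]\label{pr:cc}
The function $\Psi_k$ is convex in $x$ and concave in $Y$. Moreover,
$\Psi_k(x,(\mu,\mu\mu^\top))=f(x,\data+\mu)$.
\end{proposition}
\begin{proof}
The expectation is finite because $\E S<\infty$. Only concavity needs an
argument. By~\eqref{eq:rep}, it suffices to treat affine functions, whose
expectation is affine in $\mu$, and absolute values of affine functions.
The variable $a^\top\Delta_Y$ has the law of
$a^\top\mu+(a^\top\Sigma a)^{1/2}T$. Hence~\eqref{eq:scarf} gives
\begin{equation}\label{eq:sqrt}
 \E|a^\top\Delta_Y+b|=\bigl(a^\top Ma+2b\,a^\top\mu+b^2\bigr)^{1/2},
\end{equation}
which is the square root of an affine function of $Y$.
\end{proof}

\begin{remark}[Min-max interchange]
For $p=2$, the function $\Psi_k(x,Y)-\lm\tr M$ is continuous, convex in
$(x,\lm)$, and concave in $Y$. By Sion's theorem, minimization over a
compact convex set of $(x,\lm)$ commutes with maximization over the
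variables of the adversary. This is the interchange on which~\cite{CC}
rests. For piecewise affine terms, \eqref{eq:sqrt} shows that the extension
is a semidefinite relaxation.
\end{remark}

\subsection{Conservatism of the reformulation}

\begin{lemma}[Transport cost of a Student distribution]\label{le:cost}
For $1\le p<2$ and $Y\in\MM$, one has
$\E\norm{\Delta_Y}^p\le\alpha_p^p\rho(Y)^p$.
\end{lemma}
\begin{proof}
We may assume $\rho=\rho(Y)>0$. Use Jensen's inequality given $S$, and then
bound $u\mapsto u^{p/2}$ by its tangent at $S^2\rho^2$:
\begin{align*}
 \E\norm{\Delta_Y}^p
 &\le\E\bigl(S^2\rho^2+(1-S^2)\norm\mu^2\bigr)^{p/2}\\
 &\le\rho^p\,\E S^p+\tfrac p2\rho^{p-2}\norm\mu^2\,\E(S^{p-2}-S^p).
\end{align*}
By~\eqref{eq:Smom}, $\E S^p=\alpha_p^p$ and $\E S^{p-2}=(2-p)\E S^p$. The
last summand is therefore nonpositive.
\end{proof}

\begin{theorem}[Quality of the certificate]\label{th:upper}
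Under Assumption~\ref{as:ridge}, the following hold for every dataset,
$\eps>0$, and $x\in\XX$.
\begin{enumerate}
\item[(i)] If $1\le p<2$, then
$J_\eps(x)\le\Jbar_\eps(x)\le J_{\alpha_p\eps}(x)$.
\item[(ii)] If $p=2$, then for all $\alpha\ge1$,
\[
 J_\eps(x)\le\Jbar_\eps(x)\le J_{\alpha\eps}(x)+1.6\,e^{-\alpha^2}L\eps.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Restricting to $\Sigma=0$ shows $\overline\varphi_k\ge\varphi_k$, which
gives the lower bounds. For the upper bounds, note that every random vector
$\Delta$ with a finite $p$-th moment satisfies
\begin{equation}\label{eq:weak}
 \E f(x,\data+\Delta)\le\varphi_k(x,\lm)+\lm\,\E\norm\Delta^p.
\end{equation}
For $p<2$, Lemma~\ref{le:cost} then yields
$\overline\varphi_k(x,\alpha_p^p\lm)\le\varphi_k(x,\lm)$. Use the
multiplier $\alpha_p^p\lm$ in~\eqref{eq:Jbar} and minimize over $\lm$ to
obtain~(i).

For $p=2$, let $S'=S\mathbf 1_{\{W\ge w\}}$, with $w>0$ chosen so that
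$\E (S')^2=\alpha^2$. Since $e^{-u}\le1/(1+u)$,
\[
 \alpha^2=\int_w^\infty\frac{e^{-u}}{2u}\,du\le\tfrac12\ln(1+1/w).
\]
Consequently,
\[
 \delta:=\E(S-S')\le\sqrt{2w}\le
 \sqrt{2/(e^{2\alpha^2}-1)}\le1.6\,e^{-\alpha^2}.
\]
The vector $\Delta'=\mu+S'\Sigma^{1/2}G$ satisfies
$\E\norm{\Delta'}^2\le\alpha^2\rho^2$ and
$\E\norm{\Delta_Y-\Delta'}\le\delta\rho$. By~\eqref{eq:weak} and
$\rho\le\rho^2/(2\eps)+\eps/2$,
\[
 \Psi_k(x,Y)\le\varphi_k(x,\lm)+
 \Bigl(\alpha^2\lm+\frac{L\delta}{2\eps}\Bigr)\rho^2+\frac{L\delta\eps}2.
\]
Use the multiplier in parentheses in~\eqref{eq:Jbar} and minimize over
$\lm$. This gives $\Jbar_\eps(x)\le J_{\alpha\eps}(x)+L\delta\eps$.
\end{proof}

The certificate in (ii) does not depend on $\alpha$, so there is no
parameter to tune. For example, when $N\ge3$ it exceeds the exact
worst-case cost at radius $\eps\sqrt{\ln N}$ by at most $1.6L\eps/N$.

\section{Distributed algorithm design and convergence analysis}
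\label{sec:alg}

Fix $1<p\le2$. To speak of running time, we suppose that $\XX$ is a
rational polytope and that the loss is given as
\begin{equation}\label{eq:explicit}
 f(x,\xi)=\sum_{j=1}^qw_j\,\ell_j\bigl(a_j(x)^\top\xi+b_j(x)\bigr).
\end{equation}
Here $w_j\ge0$, the maps $a_j,b_j$ are affine, and all numerical data are
rational. Each $\ell_j$ is convex, $1$-Lipschitz, and computable in
polynomial time. The agents know a bound $U$ on $\eps$, on $1/\eps$, and on
the magnitudes of the coefficients, the samples, and the points of $\XX$.
Given an accuracy $\eta\in(0,1)$, a quantity is \emph{moderate} if it is
bounded by a polynomial in $n,d,m,q,U$, and $1/\eta$. Polynomial time in
this section means polynomial in these parameters and the input length.

\begin{lemma}[Local computations]\label{le:local}
There are a compact interval $I\subset(0,\infty)$ with moderate endpoints,
a moderate $\Lambda$, and convex $\Lambda$-Lipschitz functions $h_k$ on
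$\XX\times I$ such that, for all $x\in\XX$,
\begin{equation}\label{eq:local}
 \Bigl|\min_{\lm\in I}\frac1N\sum_{k=1}^Nh_k(x,\lm)-\Jbar_\eps(x)\Bigr|
 \le2\eta.
\end{equation}
The holder of $\data$ can compute in polynomial time the value of $h_k$
within $\eta$, and an $\eta$-subgradient of norm at most $\Lambda$.
\end{lemma}
\begin{proof}
Let $L_0\ge\max\{L,1\}$ be a moderate bound read off
from~\eqref{eq:explicit}. Lemma~\ref{le:cost} with exponent one gives
$\Psi_k(x,Y)\le f(x,\data)+2L_0\rho(Y)$. Therefore
\[
 0\le\overline\varphi_k(x,\lm)-f(x,\data)\le
 \sup_{\rho\ge0}\,(2L_0\rho-\lm\rho^p).
\]
Comparison with $\lm=2L_0\eps^{1-p}$ shows that multipliers above
$4L_0\eps^{1-p}$ are not needed in~\eqref{eq:Jbar}. Raising a multiplier by
$\lm_0=\eta\eps^{-p}$ costs at most $\eta$. Take
$I=[\lm_0,\lm_0+4L_0\eps^{1-p}]$. For $\lm\in I$, the supremum defining
$\overline\varphi_k$ may be restricted to
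$\rho(Y)\le\rho_0:=(2L_0/\lm_0)^{1/(p-1)}$, which is moderate.

For such $Y$, the argument of $\ell_j$ in $\Psi_k$ has the law of
$c+\sigma T$, with $c$ and $\sigma$ moderate. Replace $\ell_j$ by a convex,
$1$-Lipschitz, piecewise affine function that is within $\eta'$ of it on
$[-B,B]$. This needs $O(1+B/\eta')$ pieces, and the error at $y$ is at most
$\eta'+2(|y|-B)_+$. Since $\E(|T|-b)_+\le1/(2b)$, moderate $B$ and
$1/\eta'$ make the resulting function $\widetilde\Psi_k$ differ from
$\Psi_k$ by at most $\eta$. Set
\[
 h_k(x,\lm)=\lm\eps^p+\max_{\rho(Y)\le\rho_0}
 \bigl(\widetilde\Psi_k(x,Y)-\lm\rho(Y)^p\bigr).
\]
Then~\eqref{eq:local} holds. By~\eqref{eq:sqrt}, for fixed $Y$ the
maximized expression is an affine function of $(x,\lm)$ plus a sum of norms
of affine functions of $x$. It is thus convex, with a moderate Lipschitz
constant.

To evaluate $h_k$, choose a grid of moderate size in $(0,\rho_0]$ so that
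rounding $\rho$ up to the grid changes $\lm\rho^p$ by at most $\eta/4$. At
each grid point, maximize $\widetilde\Psi_k(x,\cdot)$ subject to
$\tr M\le\rho^2$. By~\eqref{eq:sqrt}, this is a bounded, strictly feasible
semidefinite program, which can be solved within $\eta/4$ in polynomial
time. The best of these solutions is within $\eta/2$ of the maximum. A
subgradient in $(x,\lm)$ at this $Y$, computed to sufficient precision, is
an $\eta$-subgradient of $h_k$.
\end{proof}

Agent $i$ maintains $y^i=(x^i,\lm^i)\in\XX\times I$ and a multiplier
$\nu^i\in\mathcal B:=[-\beta,\beta]^{d+1}$, where $\beta=2n^2\Lambda$. In
each round, it computes $\eta$-subgradients $s_k$ of $h_k$ at $y^i$ for
$k\in\mathcal K_i$. All agents then update simultaneously, with stepsize
$\tau$:
\begin{subequations}\label{eq:iter}
\begin{align}
 y^i&\leftarrow\proj_{\XX\times I}\Bigl(y^i-
 \frac\tau N\!\sum_{k\in\mathcal K_i}\!s_k-
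 \tau\!\sum_{j\in\mathcal N_i}\!(\nu^i-\nu^j)\Bigr),\\
 \nu^i&\leftarrow\proj_{\mathcal B}\Bigl(\nu^i+
 \tau\sum_{j\in\mathcal N_i}(y^i-y^j)\Bigr).
\end{align}
\end{subequations}
This is a discrete saddle-point dynamics. Its analysis uses the standard
averaging argument, cf.~\cite{NO}.

\begin{theorem}[Distributed computation of the certificate]\label{th:alg}
Let $1<p\le2$ be fixed and let the problem be given as above. After a
moderate number of rounds, with messages of at most $2(d+1)$ numbers and
polynomial local work, each agent $i$ holds $\widehat x^{\,i}\in\XX$ and a
common number $\Jhat$ with
\[
 J_\eps(\widehat x^{\,i})\le\Jhat\le\inf_{x\in\XX}\Jbar_\eps(x)+\eta.
\]
This is an $(\alpha_p,\eta)$-solution if $p<2$. If $p=2$, it is an
$(\alpha,\eta+1.6\,e^{-\alpha^2}L\eps)$-solution for every $\alpha\ge1$.
\end{theorem}
\begin{proof}
Let $\mathbf L=\mathsf L\otimes\mathsf I_{d+1}$ and define
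\[
 F(\mathbf y)=\frac1N\sum_{i=1}^n\sum_{k\in\mathcal K_i}h_k(y^i),\quad
 \mathcal L(\mathbf y,\nu)=F(\mathbf y)+\nu^\top\mathbf L\mathbf y.
\]
Write $z_t=(\mathbf y_t,\nu_t)$ for the iterates of~\eqref{eq:iter}. A
moderate $C$ bounds both the diameter of their domain and the norm of the
update direction. Projections are nonexpansive, so every feasible
$z=(\mathbf y,\nu)$ satisfies
\begin{multline*}
 \norm{z_{t+1}-z}^2\le\norm{z_t-z}^2+\tau^2C^2\\
 -2\tau\bigl(\mathcal L(\mathbf y_t,\nu)-\mathcal L(\mathbf y,\nu_t)
 -\eta\bigr).
\end{multline*}
Run $t_1=\lceil C^4/\eta^2\rceil$ rounds with $\tau=t_1^{-1/2}$. Summing
and using convexity, the averages of the iterates satisfy
$\mathcal L(\bar{\mathbf y},\nu)-\mathcal L(\mathbf y,\bar\nu)\le2\eta$.
Let $\mathbf y$ minimize $F$ among consensus vectors, and maximize over
$\nu$. By~\eqref{eq:local},
\[
 Q:=F(\bar{\mathbf y})+\beta\norm{\mathbf L\bar{\mathbf y}}_1
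 \le\inf_x\Jbar_\eps(x)+4\eta.
\]
For all $i,j$ we have
$\norm{\bar y^i-\bar y^j}\le2n^2\norm{\mathbf L\bar{\mathbf y}}$. The choice
of $\beta$ then gives, for every $i$,
\[
 Q\ge\frac1N\sum_{k=1}^Nh_k(\bar y^i)\ge\Jbar_\eps(\bar x^i)-2\eta
 \ge J_\eps(\bar x^i)-2\eta.
\]
The number $Q$ is a sum of $n$ scalars, one computable by each agent. The
agents relay these scalars and learn $Q$ within $\eta$. They add $3\eta$ to
obtain $\Jhat$ and set $\widehat x^{\,i}=\bar x^i$. Rounding the iterates
to polynomial precision adds an arbitrarily small error to the first
inequality of the proof. Rescaling $\eta$ and applying
Theorem~\ref{th:upper} completes the argument.
\end{proof}

\section{Optimality among polynomial-time algorithms}\label{sec:lower}

We now show that a central planner with all the data can do no better. A
\emph{basic instance} has no decision variable, one sample at the origin,
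and radius one. Its loss is a sum of terms from a fixed finite subfamily,
with rational coefficients of polynomially bounded magnitude. We drop $x$
from the notation.

\subsection{A reduction from label cover}

The next lemma isolates the decoding argument of~\cite{GRSW,BRS}. We
include the proof for completeness.

\begin{lemma}[Subspaces without peaked blocks]\label{le:subspace}
For all $K,\tau,\kappa>0$ there is $R$ such that it is NP-hard to
distinguish the following cases for a rational subspace
$\HH\subset(\real^R)^V$, where $|V|$ is a perfect square.

\emph{Yes:} for some $z\in\HH$, every block $z_v$ is a standard basis
vector.

\emph{No:} for every $z\in\HH$, at most $\kappa|V|$ blocks satisfy both
$\norm{z_v}\le K$ and $\norm{z_v}_\infty>\tau$.
\end{lemma}
\begin{proof}
Apply Theorem~\ref{th:lc} with $\zeta=\kappa^2\tau^4/(64K^4)$ and with
$\varsigma$ such that $\varsigma(4DK/\tau)^4\le\kappa^2/4$. Define $\HH$ by
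the equations
\[
 \sum_{i\in\pi_{ev}^{-1}(j)}z_{v,i}=\sum_{i\in\pi_{ew}^{-1}(j)}z_{w,i},
 \quad e=(v,w)\in E,\ j\in[R'].
\]
A labeling that satisfies all edges gives the Yes case.

Suppose some $z\in\HH$ violates the No condition, and let $V_0$ be the set
of offending blocks. For $v\in V_0$, put
$A_v=\{i:|z_{v,i}|\ge\tau/(4D)\}$ and $B_v=\{i:|z_{v,i}|\ge\tau/2\}$. Then
$|A_v|\le(4DK/\tau)^2$ and $1\le|B_v|\le4K^2/\tau^2$. Call an edge $(v,w)$
inside $V_0$ \emph{good} if its two maps are injective on $A_v$ and $A_w$.
By regularity and the last two properties in Theorem~\ref{th:lc}, at least
a fraction $\kappa^2/2-\kappa^2/4$ of all edges are good.

On a good edge, choose $i$ with $|z_{v,i}|>\tau$. The sum over its fiber
exceeds $3\tau/4$ in absolute value. The matching fiber at $w$ contains at
most one element of $A_w$, so it must contain an element of $B_w$. Now
label each $v\in V_0$ uniformly at random from $B_v$. A good edge is
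satisfied with probability at least $\tau^4/(16K^4)$. Hence some labeling
satisfies a fraction $\zeta$ of the edges, as required.

Finally, replacing each $z$ by $|V|$ identical copies makes the number of
blocks a perfect square.
\end{proof}

We use the lemma to build losses with the following behavior. In the Yes
case, each term sees a distribution of our choice. In the No case, all
terms attached to a block see Gaussians of a common scale. This scale may
vary from block to block. For $p\le2$, the variation gives no advantage,
because a Wasserstein adversary can already randomize the size of its
perturbation.

\begin{proposition}[From Gaussian bounds to hardness]\label{pr:hard}
Let $1<p\le2$ and let $\FF$ consist of Lipschitz functions. For $j\in[q]$,
let $\phi_j=w_j\gamma_j(A_j\cdot+b_j)+c_j$ be a term, $u_j$ a vector, and
$Z_j$ a centered random vector with finite support. Let $G_j$ be a centered
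Gaussian with the covariance of $Z_j$. Suppose that $h\in\real$ and
$\lm\ge0$ satisfy, for all $t\in\real$ and $s\ge0$,
\begin{equation}\label{eq:H}
 H(t,s):=\sum_j\E\phi_j(tu_j+sG_j)\le h+\lm(t^2+s^2)^{p/2}.
\end{equation}
Fix $t_0^2+s_0^2=1$ and put
\begin{align*}
 v_0&=\textstyle\sum_j\E\phi_j(t_0u_j+s_0Z_j),\\
 \Lambda&=\textstyle\sum_jw_j\Lip(\gamma_j)\norm{A_j}
 (\norm{u_j}^2+\E\norm{Z_j}^2)^{1/2}.
\end{align*}
For all $\alpha\ge1$ and $\eta>0$, it is NP-hard to distinguish
\[
 \max_{\norm\xi\le1}F(\xi)\ge v_0-\eta
 \quad\text{from}\quad J_\alpha\le h+\lm\alpha^p+\eta
\]
on basic instances whose loss $F$ is an $\FF$-sum with
$\Lip(F)\le\Lambda+\eta$.
\end{proposition}
\begin{proof}
\emph{Test function.} For $y\in\real^R$, let
\[
 \psi(t,y)=\sum_j\E\,\phi_j\Bigl(tu_j+\sum_{i=1}^Ry_iZ_{ji}\Bigr),
\]
where the $Z_{ji}$ are independent copies of $Z_j$. This is an $\FF$-sum,
and it is $\Lambda$-Lipschitz by the Cauchy--Schwarz inequality. Both
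$\psi(t,y)$ and $H(t,\norm y)$ are within $\Lambda\norm y$ of $H(t,0)$, so
\begin{equation}\label{eq:crude}
 |\psi(t,y)-H(t,\norm y)|\le2\Lambda\norm y.
\end{equation}
Given $\eta'>0$, choose $K$ and $\kappa$ with $2\Lambda K^{1-p}\le\eta'$
and $2\Lambda K\kappa\le\eta'$. There is $\tau>0$, independent of $R$ and
$t$, such that
\begin{equation}\label{eq:clt}
 |\psi(t,y)-H(t,\norm y)|\le\eta'
 \ \text{ if }\norm y\le K,\ \norm y_\infty\le\tau.
\end{equation}
Indeed, along any sequence with $\norm y_\infty\to0$ and $\norm y\to s$,
the Lindeberg--Feller theorem gives $\sum_iy_iZ_{ji}\to sG_j$ in law. The
second moments are bounded, so the convergence holds in the $1$-Wasserstein
distance. It is therefore uniform over the translates of $\phi_j$.

\emph{Instance.} Take $R$ and $\HH$ from Lemma~\ref{le:subspace}, and let
$P$ be the orthogonal projector onto $\HH$. It is rational and computable
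in polynomial time. For $\xi=(t,\xi')$, set $z=\sqrt{|V|}\,P\xi'$ and
\[
 F(\xi)=\frac1{|V|}\sum_{v\in V}\psi(t,z_v).
\]
The average of $t^2+\norm{z_v}^2$ over $v$ is at most $\norm\xi^2$. In
particular, $F$ is $\Lambda$-Lipschitz.

\emph{Yes case.} Let $z^*$ be the vector in the lemma. The point
$\xi=(t_0,s_0z^*/\sqrt{|V|})$ has norm one, and $F(\xi)=v_0$.

\emph{No case.} We compare $\psi(t,z_v)$ with $H(t,\norm{z_v})$. For blocks
with $\norm{z_v}>K$, the error in~\eqref{eq:crude} is at most
$\eta'\norm{z_v}^p$. The exceptional blocks of the lemma contribute at most
$\eta'$ to the average. All other blocks satisfy~\eqref{eq:clt}.
Using~\eqref{eq:H} and the concavity of $u\mapsto u^{p/2}$, we get
\[
 F(\xi)\le h+2\eta'+(\lm+\eta')\norm\xi^p\quad\text{for all }\xi.
\]
Hence $J_\alpha\le h+2\eta'+(\lm+\eta')\alpha^p$.

\emph{Rational coefficients.} The function $\psi$ does not depend on the
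label cover instance. Write its terms as
$w'_l\gamma_l(A'_l\cdot+b'_l)+c'_l$. Its Lipschitz bound came from
$\sup_{\norm u=1}\sum_lw'_l\Lip(\gamma_l)\norm{A'_lu}\le\Lambda$, and the
left side is continuous in the coefficients. A small rational perturbation
therefore increases this bound by at most $\eta'$, and changes $\psi(u)$ by
at most $\eta'(1+\norm u)$. Taking $\eta'$ small proves the claim.
\end{proof}

\subsection{Convex scalar terms}

\begin{theorem}[Optimality of the certificate]\label{th:lower}
Let $\ell:\real\to\real$ be convex, Lipschitz, and not affine. Computing an
$(\alpha,\eta)$-solution is NP-hard on basic instances whose loss is a
$1$-Lipschitz $\{\ell\}$-sum in each of these cases:
\begin{enumerate}
\item[(i)] $1<p<2$, $1\le\alpha<\alpha_p$, and $\eta>0$ is a sufficiently
small constant depending on $p$ and $\alpha$;
\item[(ii)] $p\ge2$, $\alpha\ge1$ is any constant, and
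$\eta=e^{-\alpha^2-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\widetilde\ell(y)=\ell(y)+\ell(-y)-2\ell(0)$. Every
$\{\widetilde\ell\}$-sum is an $\{\ell\}$-sum. The function
$\widetilde\ell$ is even and convex, with $c=\Lip(\widetilde\ell)>0$. Thus
$\ell_\theta(y):=\widetilde\ell(\theta y)/(c\theta)$ increases to $|y|$ as
$\theta\to\infty$.

Assume first that $p\le2$. For $B>0$, let $\pi$ be the probability measure
on $[0,B]$ with distribution function $(b/B)^{p-1}$. Then
\begin{equation}\label{eq:Phi}
 \Phi(y):=\int(|y|-b)_+\,\pi(db)\le\frac{|y|^p}{pB^{p-1}},
\end{equation}
with equality for $|y|\le B$. Round $b$ upward to a fine finite grid, which
gives atoms $b_j$ with weights $w_j$. Let $Z_j$ be the centered variable
with the two values $b_j\pm(1+b_j^2)^{1/2}$. Its variance is one. Apply
Proposition~\ref{pr:hard} to $\FF=\{\widetilde\ell\}$ with
\[
 \phi_j(y)=w_j(\ell_\theta(y-b_j)-b_j),\quad u_j=0,\quad(t_0,s_0)=(0,1).
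\]
Here $\Lambda=1$. By~\eqref{eq:sym}, $H(t,s)\le\E\Phi(sg)$.
So~\eqref{eq:H} holds with $h=0$ and $\lm=\E|g|^p/(pB^{p-1})$. As the grid
is refined and $\theta\to\infty$,
\[
 v_0\to\int\bigl(\sqrt{1+b^2}-b\bigr)\pi(db)=\E\Phi(T).
\]
Since $J_1\ge\max_{\norm\xi\le1}F(\xi)$, an $(\alpha,\eta)$-solution
separates the two cases of the proposition whenever
\begin{equation}\label{eq:gap}
 \eta<\E\Phi(T)-\lm\alpha^p.
\end{equation}
The strict inequality absorbs all approximation errors, including a
rescaling that makes $\Lip(F)\le1$.

For $p<2$, \eqref{eq:Phi} shows that $pB^{p-1}\E\Phi(T)$ tends to
$\E|T|^p=\alpha_p^p\,\E|g|^p$ as $B\to\infty$. If $\alpha<\alpha_p$, the
right side of~\eqref{eq:gap} is thus positive for large $B$. This
proves~(i).

For $p=2$, we have $\lm=1/(2B)$ and
\[
 \E\Phi(T)>\frac1B\int_0^B\frac{db}{2\sqrt{1+b^2}}>\frac{\ln(2B)}{2B}.
\]
With $2B=e^{\alpha^2+1}$, the right side of~\eqref{eq:gap} exceeds
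$e^{-\alpha^2-1}$. The same instances serve for $p>2$, because the Yes case
uses a point mass and the ball shrinks as $p$ increases.
\end{proof}

\begin{remark}[Multiplicative approximation]
The results also give the best approximation ratio for the premium
$J_\eps-J_0$, where $J_0$ is the empirical cost. Since
$\varphi_k\ge f(\data)$, formula~\eqref{eq:dual} implies
$J_{\alpha\eps}-J_0\le\alpha^p(J_\eps-J_0)$. For $1<p<2$, the certificate
$\Jbar_\eps$ therefore overestimates the premium by a factor of at most
$\alpha_p^p=2^{-p/2}\Gamma(1-p/2)$. In the instances above, $J_0$ is
arbitrarily close to zero and $\E\Phi(T)/\lm\to\alpha_p^p$. So every
smaller factor is NP-hard. For $p=2$ this ratio is unbounded, and every
constant factor is NP-hard.
\end{remark}

\subsection{Arbitrary Lipschitz terms}

Proposition~\ref{pr:hard} needs neither convexity nor scalar terms. For an
$\FF$-sum $f=\sum_jf_j$ with terms $f_j$, and for $Y=(\mu,M)\in\MM$, define
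\[
 \Psi^{\rm m}_k(Y)=\sum_j\sup_{\Delta_j}\E f_j(\data+\Delta_j).
\]
Each $\Delta_j$ ranges over the finitely supported random vectors with
$\E\Delta_j=\mu$ and $\E\Delta_j\Delta_j^\top\preceq M$. Let
$J^{\rm m}_\eps$ be given by~\eqref{eq:Jbar} with $\Psi^{\rm m}_k$ in place
of $\Psi_k$. The function $\Psi^{\rm m}_k$ is concave, and
$J^{\rm m}_\eps\ge J_\eps$. For piecewise affine terms, the atoms of
$\Delta_j$ in each polyhedral piece can be merged at their barycenter.
Maximizing $\Psi^{\rm m}_k$ subject to $\tr M\le\rho^2$ is then a
semidefinite program of size polynomial in the description of the terms.
This covers, for instance, neural networks with one hidden layer of
rectified linear units.

\begin{theorem}[Optimality of the two-moment relaxation]\label{th:general}
Let $1<p\le2$, let $\alpha\ge1$, and let $\FF$ be any family of Lipschitz
functions. Either $J^{\rm m}_\eps\le J_{\alpha\eps}$ for all $\FF$-sums,
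datasets, and $\eps>0$, or there is $\eta>0$ such that computing an
$(\alpha,\eta)$-solution is NP-hard on basic instances whose losses are
$\FF$-sums with uniformly bounded Lipschitz constants.
\end{theorem}
\begin{proof}
Suppose $J^{\rm m}_\eps>J_{\alpha\eps}$ for some instance.
By~\eqref{eq:dual}, there is $\lm\ge0$ with
$\lm\alpha^p\eps^p+\frac1N\sum_k\varphi_k(\lm)<J^{\rm m}_\eps$. Use the
multiplier $\lm\alpha^p$ in the definition of $J^{\rm m}_\eps$. This yields
$k$, $Y$, and admissible $\Delta_j$ such that, with $\rho=\rho(Y)$,
\begin{equation}\label{eq:viol}
 \sum_j\E f_j(\data+\Delta_j)>\varphi_k(\lm)+\lm\alpha^p\rho^p.
\end{equation}
We may assume that every $\Delta_j$ has covariance exactly $\Sigma$. To
arrange this, add an independent centered vector that has finite support,
carries the missing covariance, and is nonzero with very small probability.
Its mean norm is arbitrarily small, so~\eqref{eq:viol} is preserved. Also
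$\sigma^2:=\tr\Sigma>0$, since otherwise $\Delta_j=\mu$
and~\eqref{eq:viol} contradicts the definition of $\varphi_k$.

Write $\mu=\norm\mu u$ with $\norm u=1$. In Proposition~\ref{pr:hard}, take
$\phi_j(y)=f_j(\data+\rho y)$, $u_j=u$, $Z_j=(\Delta_j-\mu)/\sigma$, and
$(t_0,s_0)=(\norm\mu,\sigma)/\rho$. All $G_j$ have the same law, with
$\E\norm{G_j}^2=1$. By~\eqref{eq:weak} and Jensen's inequality,
\begin{align*}
 H(t,s)&=\E f\bigl(\data+\rho(tu+sG_1)\bigr)\\
 &\le\varphi_k(\lm)+\lm\rho^p(t^2+s^2)^{p/2}.
\end{align*}
The number $v_0$ is the left side of~\eqref{eq:viol}. The two cases of the
proposition are thus separated by a positive constant.
\end{proof}

\section{Objective functions that need no enlargement}\label{sec:exact}

We return to the order $p=2$ of~\cite{CC} and allow quadratic growth.
Assume that, for each $\gamma\in\FF$, the finite limit
\begin{equation}\label{eq:profile}
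 \gamma^\infty(z)=\lim_{\theta\to\infty}\theta^{-2}\gamma(\theta z)
\end{equation}
exists uniformly on bounded sets. Consider two conditions.
\begin{enumerate}
\item[(a)] Every $\gamma\in\FF$ is concave.
\item[(b)] Every $\gamma\in\FF$ is a quadratic form plus a concave function
that is $o(\norm z^2)$ at infinity.
\end{enumerate}
Condition (b) covers both quadratic models of~\cite{CC}. It also covers the
squared distance to a compact convex set $C$, which equals
$\norm z^2-\max_{y\in C}(2y^\top z-\norm y^2)$. The Huber loss and the
squared hinge satisfy neither condition.

Let $\mathcal V$ consist of the finite combinations, with positive rational
weights, of the functions
\[
 t\mapsto\gamma(b+tz)+\gamma(b-tz)-2\gamma(b),
\]
where $\gamma\in\FF$ and $b,z$ are rational. Each $v\in\mathcal V$ is even
and vanishes at zero. The limit $\kappa(v)=\lim_{t\to\infty}v(t)/t^2$
exists, and equals $\gamma^\infty(z)+\gamma^\infty(-z)$ for the displayed
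function.

\begin{lemma}[A one-dimensional obstruction]\label{le:obstruction}
If neither (a) nor (b) holds, then some $v\in\mathcal V$ satisfies
$\kappa(v)<1<v(1)$.
\end{lemma}
\begin{proof}
Suppose not. By scaling, $v(1)\le\kappa(v)_+$ for all $v\in\mathcal V$.
Since (a) fails, some $u\in\mathcal V$ has $u(1)>0$, and so $\kappa(u)>0$.
Given $v\in\mathcal V$, choose an integer $c>0$ with
$\kappa(v)+c\kappa(u)>0$. Apply the inequality to
$v+c\,\theta^{-2}u(\theta\,\cdot)$ and let the integer $\theta$ tend to
infinity. This gives $v(1)\le\kappa(v)$.

Fix $\gamma\in\FF$ and let $Q$ be the even part of $\gamma^\infty$. By
continuity, for all $b$ and $z$,
\begin{equation}\label{eq:second}
 \gamma(b+z)+\gamma(b-z)-2\gamma(b)\le2Q(z).
\end{equation}
Rescaling shows that $\gamma^\infty$ satisfies the same inequality. Taking
even parts gives $Q(b+z)+Q(b-z)\le2Q(b)+2Q(z)$. Applying this to the pair
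$(b+z,b-z)$ gives the reverse inequality. So the continuous function $Q$
obeys the parallelogram law and is a quadratic form.
By~\eqref{eq:second}, $\gamma-Q$ is concave. Its limit
$\gamma^\infty-Q$ is concave and odd, hence affine. Being positively
homogeneous of degree two, it is zero. Thus (b) holds, a contradiction.
\end{proof}

\begin{theorem}[Classification of loss families]\label{th:exact}
Let $p=2$ and let $\FF$ satisfy~\eqref{eq:profile}.
\begin{enumerate}
\item[(i)] Suppose (a) or (b) holds, $f$ is convex in $x$, and each
$f(x,\cdot)$ is an $\FF$-sum. Then
$\lm_0(x):=\max_{\norm z\le1}f^\infty(x,z)$ is convex, where the limit is
taken in the second argument. Moreover, $J_\eps(x)$ is the maximum of the
concave function
\[
 \lm_0(x)\eps^2+\frac1N\sum_k
 \bigl(f(x,\data+\Delta_k)-\lm_0(x)\norm{\Delta_k}^2\bigr)
\]
over the vectors $\Delta_k$ with $\frac1N\sum_k\norm{\Delta_k}^2\le\eps^2$.
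\item[(ii)] Otherwise there is $\delta>0$ such that, unless P${}={}$NP, no
polynomial-time algorithm approximates $J_\eps$ within $\delta q$ for
$\FF$-sums of $q$ terms. This holds with no decision variable, one sample,
coefficients from a fixed finite set, and $\eps^2=O(q)$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Tractable families.} Each $f^\infty(\cdot,z)$ is a limit of convex
functions, so $\lm_0$ is convex. If $0\le\lm<\lm_0(x)$, then
$\varphi_k(x,\lm)=\infty$. Under (a), $\lm_0=0$. Under (b), $f(x,\cdot)$ is
the quadratic form $f^\infty(x,\cdot)$ plus a concave function. In both
cases, the function in (i) is concave. Slater's condition holds, and the
Lagrangian dual with multiplier $\lm-\lm_0(x)\ge0$ is~\eqref{eq:dual}.

\emph{Construction for the other families.} Take $v$ from
Lemma~\ref{le:obstruction}. The even function $\omega(t)=v(t)-t^2$ tends to
$-\infty$ quadratically and has a maximum $\omega^*>0$. Let $a>0$ be its
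largest maximizer. Consider a $3$-regular graph $(V,E)$ with maximum cut
$c^*$, oriented incidence matrix $B$, and Laplacian
$\mathsf L=BB^\top\preceq6\mathsf I$. For a small rational $\tau>0$, put
\[
 t=[\,\mathsf I\ \ \tau B\,]\,\xi,\qquad f(\xi)=\sum_{i\in V}v(t_i).
\]
This is an $\FF$-sum with $\Theta(|V|)$ terms. The least value of
$\norm\xi^2$ for a given $t$ is
$t^\top(\mathsf I+\tau^2\mathsf L)^{-1}t$. Hence
\[
 \Omega:=\max_\xi\bigl(f(\xi)-\norm\xi^2\bigr)
 =\max_t\Bigl(\sum_i\omega(t_i)+t^\top Kt\Bigr),
\]
where $K=\mathsf I-(\mathsf I+\tau^2\mathsf L)^{-1}$ lies between
$\tau^2\mathsf L/(1+6\tau^2)$ and $\tau^2\mathsf L$.

\emph{Comparison with the maximum cut.} Choosing $t\in\{\pm a\}^V$ gives
\[
 \Omega\ge|V|\omega^*+4a^2\tau^2c^*/(1+6\tau^2).
\]
For an upper bound, let $s$ be the projection of $t$ onto $[-a,a]^V$. We
have $t^\top\mathsf Lt=6\norm t^2-\sum_{(i,j)\in E}(t_i+t_j)^2$ and
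$|t_i+t_j|\ge|s_i+s_j|$. Also $s^\top\mathsf Ls\le4a^2c^*$ by convexity.
Therefore
\[
 \Omega\le|V|\max_{y\in\real}
 \bigl(\omega(y)+6\tau^2(y^2-a^2)_+\bigr)+4a^2\tau^2c^*.
\]
As $\tau\to0$, the maximizers in $y$ accumulate only at maximizers of
$\omega$, which lie in $[-a,a]$. So the maximum is $\omega^*+o(\tau^2)$,
and
\[
 \Omega=|V|\omega^*+4a^2\tau^2\bigl(c^*+o(1)|V|\bigr)
\]
uniformly over graphs. Fix $\tau$ small enough. By
Section~\ref{sec:prelim}, it is NP-hard to approximate $\Omega$ within a
small constant times $|V|$.

\emph{From the penalty to the ball.} Put one sample at the origin. Then
$J_\eps-\eps^2\le\Omega$ for all $\eps$. If $\xi^*$ attains $\Omega$ and
$\eps\ge\norm{\xi^*}$, then $J_\eps\ge\Omega+\norm{\xi^*}^2$. There are
$C$ and $\kappa'\in(0,1)$ with $v(y)\le C+\kappa'y^2$, and we may assume
$\kappa'(1+6\tau^2)<1$. As $\Omega\ge0$, it follows that
$\norm{\xi^*}^2=O(|V|)$. Maximizing $J_\eps-\eps^2$ over the positive
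multiples of $1/|V|$ up to $O(\sqrt{|V|})$ thus gives $\Omega$ within
$O(1)$. This takes polynomially many evaluations of $J_\eps$, which
proves~(ii).
\end{proof}

\section{Conclusions}

For sums of convex Lipschitz functions of linear forms, we have determined
the conservatism that efficient Wasserstein DRO must accept, assuming
P${}\ne{}$NP. For $1<p<2$, it is an enlargement of the radius by exactly
$\alpha_p$. For $p=2$, it is an error of order $e^{-\alpha^2}L\eps$ at
enlargement $\alpha$. Agents that never transmit their samples attain both
bounds, so a central planner has no better guarantee in the worst case. We
have also identified an optimal relaxation for general Lipschitz terms and,
under~\eqref{eq:profile}, the families that need no enlargement at $p=2$.
Some questions remain open. The constants for $p=2$ differ by a factor of
about $4.35$. For $p>2$ we have only a lower bound. Support constraints and
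non-Euclidean distances are not covered, and neither is the value of the
optimal factor for convex terms of several variables.

\end{document}
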